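# The Geometry of the Gain from Wasserstein Robustness in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a Wasserstein distributionally robust decision can improve on empirical risk minimization out of sample, and which property of the feasible set decides it. We answer for linear losses and Gaussian data, on every polytope, for every covariance and every smooth ground norm. As the ambiguity radius $\varrho$ tends to zero, the largest expected gain has exact order $\varrho^{1/2}$, $\varrho$, $\varrho^2$, $\varrho^3,\dots$, or is smaller than every power. The exponent is set by the order at which robustness displaces the Steiner points of the faces. The result extends to shifted test distributions. In the Euclidean case, a balance condition on the faces describes when robustness helps at no radius and for no mean. With isotropic noise, the gain has order $\varrho^{1/2}$ for routing, $\varrho$ for assignment and $\varrho^2$ for spanning trees, except on cactus graphs, where there is none.

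## 1 Introduction: robustness, geometry, and examples

### 1.1 Context

Suppose that we minimize an expected loss $\mathbb E[f(x,\xi)]$ over a polytope $\mathscr X$, using samples with empirical distribution $\widehat{\mathbb P}_N$. Empirical risk minimization (ERM) and Wasserstein distributionally robust optimization (WDRO) return

$$
x_{\rm ERM}\in\arg\min_{x\in\mathscr X}\mathbb E_{\widehat{\mathbb P}_N}[f(x,\xi)],
\qquad
x_{\rm WDRO}\in\arg\min_{x\in\mathscr X}\ \sup_{W_c(\mathbb Q,\widehat{\mathbb P}_N)\le\varrho}\mathbb E_{\mathbb Q}[f(x,\xi)],
$$

where $W_c$ is the optimal transport cost for a ground cost $c$. Villuendas, Besançon and Malick [13] solve a smoothed version of the second problem with a linear minimization oracle. They observe that its advantage over ERM varies with the instance, and close by pointing to the geometry of $\mathscr X$. We turn this observation into a quantitative question.

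> For a given feasible set, what is the most that WDRO can gain over ERM, when the true costs are as favorable to robustness as possible?

The closest earlier work differentiates with respect to the radius. Anderson and Philpott [1] give conditions under which a small radius improves unconstrained quadratic problems. Bartl, Drapeau, Obłój and Wiesel [3] compute first-order sensitivities of WDRO values and optimizers. Gotoh, Kim and Lim [7] and Lam [9] compare robust and empirical solutions of smooth problems in large samples. On a polytope with a linear loss, however, a small penalty almost surely leaves the optimal vertex unchanged [11]. The whole effect comes from rare near-ties, which a derivative at fixed data does not see.

For linear losses and Gaussian data, Basu, Nguyen and Sun [4] prove that no rule dominates ERM, and Yang and Yuan [14] prove that ERM attains local minimax rates. Neither result says whether WDRO wins for some means, or by how much. On simplices and hypersimplices, it follows from classical selection theory that no permutation-invariant rule ever wins [2, 6].

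We use two running examples, modeled on those of [13].

**Example 1 (Routing).** The set $\mathscr X$ is the convex hull of the paths between two nodes of a network, and $\xi$ lists the travel times of the arcs.

**Example 2 (Spanning trees).** The set $\mathscr X$ is the spanning-tree polytope of a graph. Quadratic costs $x^\top\xi x$ also fit when the decision is a random tree, since their expectation is linear on the convex hull of the matrices $xx^\top$.

### 1.2 Contributions and outline

We attach to the problem an index $\kappa\in\{1,2,\dots,\infty\}$, and prove that it determines the order of the largest gain, with or without distribution shift (Theorem 1). For isotropic noise, Euclidean ground cost and no shift, the outcome is as follows.

| Feasible set | $\kappa$ | Largest gain | Largest loss |
|---|---|---|---|
| Paths with unequal numbers of arcs | 1 | $\varrho^{1/2}$ | $\varrho^{1/2}$ |
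| Birkhoff polytope of order at least 3 | 2 | $\varrho$ | $\varrho$ |
| Spanning trees of a simple non-cactus graph | 3 | $\varrho^2$ | $\varrho$ |
| Spanning trees of a cactus with a cycle | $\infty$ | none, at any radius | $\varrho$ |

Whether small radii can help at a fixed mean depends only on the faces of dimension at most two (Corollary 1). Theorem 2 treats all radii and also covers the smoothed model of [13]. All statements hold at finite sample size.

Section 2 defines the index. Section 3 proves the two theorems, and Section 4 computes the index on examples. The appendix collects facts about normal cones.

## 2 The gain and the index of a polytope

This section normalizes the problem and expresses the effect of robustness as a sum over faces.

### 2.1 Assumptions and notation

**Assumption 1 (On the problem).** The set $\mathscr X\subset\mathbb R^n$ is a polytope of positive dimension, and $f(x,\xi)=\langle\xi,x\rangle$ for $\xi\in\mathbb R^n$.

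**Assumption 2 (On the data).** The samples are independent with law $\mathbb P=\mathcal N(\mu,\Sigma)$. The matrix $\Sigma\succ0$ is fixed and $\mu$ is arbitrary.

**Assumption 3 (On the ground cost).** We have $c(\xi,\zeta)=\|\xi-\zeta\|^2$ for a norm whose dual norm $\Omega$ has no segment on its unit sphere.

This includes Mahalanobis norms and $p$-norms with $1<p<\infty$. Substituting $\Sigma^{-1/2}\xi$ for $\xi$ and $\Sigma^{1/2}x$ for $x$ preserves the assumptions, so we take $\Sigma=I$. We write $|\cdot|$ for the Euclidean norm in these coordinates and $\phi$ for the standard Gaussian density.

By Jensen's inequality, a transport of cost $\varrho$ moves the mean by at most $\sqrt\varrho$ in norm. Translations realize all such moves. Hence WDRO minimizes $\langle\bar\xi,x\rangle+\sqrt\varrho\,\Omega(x)$, where $\bar\xi$ is the sample mean. Set

$$
y=-\sqrt N\,\bar\xi\sim\mathcal N(\theta,I),\qquad \theta=-\sqrt N\mu,\qquad r=\sqrt{N\varrho},
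$$

$$
h_r(y)=\max_{x\in\mathscr X}\{\langle y,x\rangle-r\Omega(x)\}.
$$

For almost every $y$, the maximizer is unique and equals $x_r(y)=\nabla h_r(y)$. ERM is $x_0(y)$. The mean displacement caused by robustness is

$$
D_r(\theta)=\mathbb E[x_r(y)-x_0(y)].
$$

Let the test law $\mathbb Q$ satisfy $W_c(\mathbb P,\mathbb Q)\le\varrho_0$, and put $\delta=\sqrt{N\varrho_0}$. The *gain* is the expected test cost of ERM minus that of WDRO. Its supremum over $\mu$ and $\mathbb Q$ is $N^{-1/2}\Gamma(r,\delta)$, where

$$
\Gamma(r,\delta)=\sup_\theta\big\{\langle\theta,D_r(\theta)\rangle+\delta\,\Omega(D_r(\theta))\big\}.\tag{1}
$$

For a face $F$, let $L_F$ be its direction space and $P_F$ the orthogonal projection onto $L_F$. Write $z_F=P_Fz$. The normal cone $K_F\subset L_F^\perp$ consists of the vectors $u$ for which every point of $F$ maximizes $\langle u,\cdot\rangle$ over $\mathscr X$. Its Gaussian weight is

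$$
w_F(\theta)=\int_{K_F}\phi(u-\theta)\,du.
$$

Faces and cones carry the Lebesgue measure of their own dimension, and $\mathscr X$ counts as a face. The letter $e$ denotes an edge, of length $|e|$. A superscript $G$ means that $\mathscr X$ is replaced by its face $G$. For instance, $D_r^G(\theta)=D_r^G(\theta_G)\in L_G$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mathscr X$ and $\Omega$, unless a subscript indicates otherwise.

### 2.2 Displacement of the robust decision

The definitions of $x_r$ and $D_r$ make sense for any finite convex penalty $\Omega$, and the next result is stated in that generality. Sums run over faces $F$ of dimension $m=\dim F\ge1$.

**Proposition 1 (Face formula).** *For every finite convex penalty, $r\mapsto D_r(0)$ extends to an entire function. If $\Omega(x)=\psi(|x|)$ and $\eta(x)=\psi'(|x|)/|x|$, then*

$$
D_r(\theta)=-\sum_F\int_0^r t^{m-1}\int_F\eta(x)^m\,x_F\;w_F\big(\theta-t\eta(x)x\big)\,dx\,dt.\tag{2}
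$$

*Proof.* First let $\Omega$ be smooth and strongly convex, and let $H_F(x)$ be its Hessian restricted to $L_F$. For $t>0$, the point $x_t(y)$ is a Lipschitz function of $y/t$. It tends to $x_0(y)$ almost everywhere as $t\downarrow0$.

By the optimality conditions, the maps

$$
(x,u)\in\operatorname{relint}F\times K_F\ \longmapsto\ y=t\nabla\Omega(x)+u
$$

are injective, satisfy $x_t(y)=x$, and have images that partition $\mathbb R^n$ when vertices are included. Their Jacobians are $t^m\det H_F(x)$. For almost every $y$ we have $u\in\operatorname{relint}K_F$, so the optimal face is locally constant in $t$. Differentiating $y_F=tP_F\nabla\Omega(x_t)$ gives $\partial_tx_t=-t^{-1}H_F^{-1}P_F\nabla\Omega$. Integration in $t$ and $y$ yields

$$
D_r(\theta)=-\sum_F\int_0^rt^{m-1}\int_F\operatorname{adj}(H_F)\,P_F\nabla\Omega\;\,w_F(\theta-t\nabla\Omega)\,dx\,dt.\tag{3}
$$

Here $\operatorname{adj}H=(\det H)H^{-1}$. The same computation with absolute values justifies Fubini's theorem.

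For a general penalty, mollify it and add $|x|^2/j$. The approximations converge uniformly on $\mathscr X$ and have uniformly bounded gradients there. Their maximizers converge almost everywhere, so their displacements converge. Moreover,

$$
\int_F\|\operatorname{adj}H_F\|_{\rm op}\le\int_F\det(I+H_F).
$$

The right side is the volume of the image of $F$ under the injective map $x\mapsto x+P_F\nabla\Omega(x)$, so it is bounded uniformly in $j$. For real $g$, the function $t\mapsto w_F(-tg)$ is entire and bounded by $e^{|t|^2|g|^2/2}$. Thus (3) at $\theta=0$ gives a locally bounded sequence of entire functions of $r$. Montel's theorem proves the first claim.

For a smooth radial penalty, $\nabla\Omega=\eta x$ and $H_F=\eta I+\beta x_Fx_F^\top$ for a scalar $\beta$. Hence $\operatorname{adj}(H_F)x_F=\eta^{m-1}x_F$, and (3) becomes (2). For a general radial penalty, use a radial mollifier. Then $\eta_j\to\eta$ almost everywhere on each face. Also $\eta_j^m|x_F|\lesssim|x|^{1-m}$, which is integrable on $F$. Dominated convergence gives (2). ∎

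For $Z\sim\mathcal N(0,I)$, the point $\mathbb E[x_0^G(Z)]$ is the Steiner point of $G$. Thus $D_r^G(0)$ measures how far robustness moves this point.

**Definition (Index).** The index $\kappa$ is the smallest order of vanishing at $r=0$ of the functions $D_r^G(0)$, over all faces $G$. It is infinite if they all vanish identically.

We write $d_r=\max_G|D_r^G(0)|$. If $\kappa<\infty$, Proposition 1 gives $d_r\asymp r^\kappa$ for small $r$.

### 2.3 Vertices, edges and two-dimensional faces

The cases $\kappa=1$ and $\kappa=2$ have explicit descriptions. Parametrize an edge $e$ by arc length, let $\omega(s)$ be the value of $\Omega$ along it, and set

$$
a_e=\frac12\int_0^{|e|}\omega'(s)^2\,ds.
$$

Assumption 3 gives $a_e>0$. For a two-dimensional face $F$, let $\nu_{e,F}\in L_F$ be the outer unit normal to its edge $e$, and set

$$
b_F=\sum_{e\subset F}a_e\nu_{e,F}.
$$

The equations $b_F=0$ are the classical closing conditions for edge weights on a polytope [12].

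**Proposition 2 (Small indices).** *We have $\kappa=1$ if and only if $\Omega$ is not constant on the vertices. If it is constant on them, then $\kappa=2$ if and only if some $b_F$ is nonzero.*

The proof uses an expansion of the optimal value. Put $\Omega_0=\max_{\mathscr X}\Omega$, and keep this constant when passing to faces. Define

$$
U_r=h_r-h_0+r\Omega_0,\qquad V_r(y)=\langle y,\nabla U_r(y)\rangle=h_r(y)-h_0(y)+r\Omega(x_r(y)).
$$

Both functions are uniformly $O(r)$. Writing $\theta=y-(y-\theta)$ and integrating by parts gives

$$
D_r=\nabla\phi*U_r,\qquad \langle\theta,D_r(\theta)\rangle=(\phi*V_r-\Delta\phi*U_r)(\theta).\tag{4}
$$

We say that a face $G$ *governs* a set if, for each $u$ in that set, all maximizers of $\langle u,\cdot\rangle$ over $\mathscr X$ lie in $G$. Let $\ell$ be the Euclidean Lipschitz constant of $\Omega$. Until the end of Section 3.1, we assume $r<1/\ell$.

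The point $x_r(y)$ maximizes $\langle y-rg,\cdot\rangle$ for some subgradient $g$ of $\Omega$, and $|g|\le\ell$. Therefore, almost everywhere,

$$
G\text{ governs }\bar B(y,\ell r)\quad\Longrightarrow\quad U_r(y)=U_r^G(y)\ \text{ and }\ V_r(y)=V_r^G(y).\tag{5}
$$

Let $\mathfrak m$ be the sum over edges of $a_e$ times Lebesgue measure on $K_e$. For a smooth function $g$, set

$$
\|g\|_\star=\sup_z(1+|z|)^{n+1}\big(|g(z)|+|\nabla g(z)|\big).
$$

**Lemma 1 (Concentration on ties).** *If $\Omega$ is constant on the vertices, then, uniformly on $\mathbb R^n$,*

$$
|g*(U_r-r^2\mathfrak m)|+|g*(V_r+r^2\mathfrak m)|\lesssim r^3\|g\|_\star.
$$

*Proof.* Consider an edge with unit direction $\hat e$. The function $U_r^e$ depends only on $t=\langle y,\hat e\rangle$, and

$$
(U_r^e)'(t)=\int_0^{|e|}\big(\mathbf 1_{t>r\omega'(s)}-\mathbf 1_{t>0}\big)\,ds.\tag{6}
$$

Since both endpoints have norm $\Omega_0$, the functions $U_r^e$ and $V_r^e$ vanish for $|t|>\ell r$. Equation (6) gives $\int V_r^e\,dt=-r^2a_e$. Integration by parts then gives $\int U_r^e\,dt=r^2a_e$.

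Let $S_e=K_e+[-\ell r,\ell r]\hat e$ and $\widetilde U_r=\sum_e\mathbf 1_{S_e}U_r^e$. Define $\widetilde V_r$ likewise. On $S_e$, replace the test function by its value at the projection onto $K_e$. This changes each integral by $O(r^3\|g\|_\star)$, which proves the estimate for $\widetilde U_r$ and $\widetilde V_r$.

Fix $y$, and let $G$ be the smallest face containing all vertices whose normal cones meet $\bar B(y,\ell r)$. This face governs the ball. There are three cases.

- If $G$ is a vertex, then $y$ lies in no $S_e$, and all four functions vanish at $y$.
- If $G$ is an edge $e$, the ball meets $\hat e^\perp$ and hence contains $y-y_e$. This point belongs to $K_e$. Thus $y$ lies in $S_e$ and in no other slab. By (5), $(U_r,V_r)=(\widetilde U_r,\widetilde V_r)$ at $y$.
- If $\dim G\ge2$, Lemma 5 puts $y$ within $O(r)$ of $K_G$, which has codimension at least two.

For the weight $(1+|y-\theta|)^{-n-1}$, the points in the last case have volume $O(r^2)$, uniformly in $\theta$. All four functions are $O(r)$, so these points contribute $O(r^3\|g\|_\star)$. ∎

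*Proof of Proposition 2.* If $\Omega$ is not constant on the vertices, it differs at the ends of some edge. By (6),

$$
\langle D_r^e(0),\hat e\rangle=-\frac{r}{\sqrt{2\pi}}\big(\omega(|e|)-\omega(0)\big)+O(r^3),
$$

so $\kappa=1$. Otherwise, Lemma 1 gives $D_r=r^2\nabla\phi*\mathfrak m+O(r^3)$, and Lemma 4(c) gives

$$
(\nabla\phi*\mathfrak m)(\theta)=-\sum_ea_ew_e(\theta)\theta_e+\sum_{\dim F=2}w_F(\theta)b_F.\tag{7}
$$

Apply this to each face at $\theta=0$. We obtain $\kappa\ge2$, and $\kappa\ge3$ if all $b_F$ vanish. For a two-dimensional face we obtain $D_r^F(0)=r^2b_F/(2\pi)+O(r^3)$, which proves the converse. ∎

## 3 How much robustness can gain

We first treat small radii under the general assumptions, and then all radii in the Euclidean case.

### 3.1 The order of the gain

**Theorem 1.** *Under Assumptions 1–3, there is $r_0>0$ such that, for all $0<r\le r_0$ and $\delta\ge0$,*

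$$
\Gamma(r,\delta)\asymp
\begin{cases}
r(1+\delta)&\text{if }\kappa=1,\\[2pt]
r^{2\kappa-2}+r^2\min(\delta,\delta^2)&\text{if }2\le\kappa<\infty.
\end{cases}
$$

*If $\kappa=\infty$, then for every $M$,*

$$
r^2\min(\delta,\delta^2)\lesssim\Gamma(r,\delta)\lesssim_M r^2\min(\delta,\delta^2)+r^M.
$$

*In all cases, the largest loss without shift satisfies $\sup_\theta\{-\langle\theta,D_r(\theta)\rangle\}\asymp r^{\min(\kappa,2)}$.*

The exponent reflects two competing effects. Near a tie, robustness moves the decision by $r^\kappa$ in a fixed direction, which gains $r^\kappa t$ on a favorable signal of size $t$. It also blurs that signal, at a cost $r^2t^2$. The best tradeoff is $r^{2\kappa-2}$.

Two lemmas make this argument uniform in $\theta$. The first compares $\mathscr X$ with a face. For an integer $1\le k\le\min(\kappa,3)$, define

$$
R_r(\theta)=
\begin{cases}
D_r(\theta)&\text{if }k\le2,\\
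D_r(\theta)+r^2\sum_ea_ew_e(\theta)\theta_e&\text{if }k=3.
\end{cases}
$$

We use the same $k$ for all faces, whose indices are at least $\kappa$.

**Lemma 2 (Localization).** *The quantities $|R_r(\theta)|$ and $|\langle\theta,R_r(\theta)\rangle|$, and the Lipschitz constant of $R_r$, are $O(r^k)$. If $G$ governs $B(\theta,T)$, then for $0<\epsilon<1$,*

$$
|R_r(\theta)-R_r^G(\theta_G)|+\big|\langle\theta,R_r(\theta)\rangle-\langle\theta_G,R_r^G(\theta_G)\rangle\big|
\lesssim_\epsilon r^ke^{-(1-\epsilon)T^2/2}.
$$

*Proof.* Set $(E,E')=(U_r,V_r)$ if $k\le2$, and $(E,E')=(U_r-r^2\mathfrak m,\,V_r+r^2\mathfrak m)$ if $k=3$. By (4), (7) and Lemma 4(b),

$$
R_r=\nabla\phi*E,\qquad\langle\theta,R_r(\theta)\rangle=(\phi*E'-\Delta\phi*E)(\theta).
$$

We also have $|g*E|+|g*E'|\lesssim r^k\|g\|_\star$. This is immediate for $k=1$, and follows from Lemma 1 for $k\ge2$. Taking $g$ to be $\phi$ and its derivatives proves the first assertion, and also the second when $T\le3$.

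Suppose $T>3$. On $B(\theta,T-1)$, the pair $(E,E')$ agrees with its counterpart for $G$. This follows from (5), and from $\mathfrak m=\mathfrak m^G$ on any set governed by $G$. In the two differences, we may therefore multiply each kernel by a smooth cutoff that vanishes on $B(0,T-2)$, equals one outside $B(0,T-1)$ and has gradient at most 2. The resulting kernels have norm $\|\cdot\|_\star\lesssim_\epsilon e^{-(1-\epsilon)T^2/2}$. ∎

The cost of blurring is measured by

$$
Q(\theta)=\sum_ea_ew_e(\theta)|\theta_e|^2,
$$

which is bounded by Lemma 4(a). The second lemma describes where it is small.

**Lemma 3.** *There is $q>0$ with the following property. If $T\ge1$ and $Q(\theta)\le qe^{-(T+1)^2/2}$, then some face $G$ governs $B(\theta,T)$ and satisfies $|\theta_G|\lesssim\sqrt{Q(\theta)}$.*

*Proof.* Let $I$ be the set of vertices whose normal cones meet the open ball $B(\theta,T)$. The smallest face $G$ containing $I$ governs this ball.

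A generic segment in the ball avoids all cones of codimension at least two. Hence $I$ is connected through edges with $\operatorname{dist}(\theta,K_e)<T$. For each such edge, Lemma 4(a) and the hypothesis give $|\theta_e|\lesssim\sqrt q$. Since $I$ contains a maximizer of $\langle\theta,\cdot\rangle$, every vertex of $I$ is optimal up to $O(\sqrt q)$.

For $q$ small enough, Lemma 5 now gives $\operatorname{dist}(\theta,K_G)\le1$. Every edge $e$ of $G$ has $K_e\supset K_G$. Thus $w_e(\theta)\gtrsim1$, and $|\theta_e|\lesssim\sqrt{Q(\theta)}$. These edges span $L_G$. ∎

*Proof of Theorem 1.* **Upper bounds.** Lemma 2 with $k=\min(\kappa,2)$ bounds the loss by $O(r^k)$ and $\Gamma$ by $O(r^k(1+\delta))$. Only the case $\kappa\ge3$, $\delta\le1$ remains.

Take $k=3$, write $Q=Q(\theta)$, and fix $0<\epsilon\le1/2$. We claim that

$$
|R_r(\theta)|\lesssim d_r+r^3\sqrt Q,\qquad
|\langle\theta,R_r(\theta)\rangle|\lesssim_\epsilon d_r\sqrt Q+r^3Q^{1-\epsilon}.\tag{8}
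$$

If $Q\ge qe^{-2}$, this follows from the first assertion of Lemma 2. If $Q=0$, then $\theta\perp L_{\mathscr X}$ and $R_r(\theta)=D_r(0)\in L_{\mathscr X}$, so (8) holds again.

Otherwise, define $T\ge1$ by $Q=qe^{-(T+1)^2/2}$, and take $G$ from Lemma 3. Since $R_r^G(0)=D_r^G(0)$, the Lipschitz bound gives

$$
|R_r^G(\theta_G)|\lesssim d_r+r^3\sqrt Q,\qquad
|\langle\theta_G,R_r^G(\theta_G)\rangle|\lesssim d_r\sqrt Q+r^3Q.
$$

By Lemma 2 with $\epsilon/2$, passing from $G$ to $\mathscr X$ costs $O_\epsilon(r^3Q^{1-\epsilon})$. This proves (8).

We have $\langle\theta,D_r\rangle=-r^2Q+\langle\theta,R_r\rangle$. Cauchy–Schwarz gives $|\sum_ea_ew_e\theta_e|\lesssim\sqrt Q$. The expression inside the supremum (1) is therefore at most

$$
-r^2Q+C_\epsilon\Big((d_r+\delta r^2)\sqrt Q+r^3Q^{1-\epsilon}+\delta d_r\Big).
$$

Young's inequality yields

$$
\Gamma(r,\delta)\lesssim_\epsilon (d_r/r+r\delta)^2+r^{2+1/\epsilon}.
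$$

Take $\epsilon=1/(2\kappa)$ if $\kappa$ is finite, and $\epsilon$ arbitrarily small otherwise.

**Lower bounds.** Let $G$ be a face, $\theta\in L_G$ and $u\in\operatorname{relint}K_G$. As $s\to\infty$, the face $G$ governs arbitrarily large balls around $\theta+su$. By Lemma 2 with $k=1$, every gain or loss attained on $G$ is a limit of gains or losses on $\mathscr X$. We may thus work on any face.

Suppose $\kappa<\infty$, and choose $G$ with $|D_r^G(0)|\asymp r^\kappa$. The map $D_r^G$ is Lipschitz with constant $\Lambda=Cr^{\min(\kappa,2)}$. At $\theta=D_r^G(0)/(2\Lambda)$,

$$
\langle\theta,D_r^G(\theta)\rangle\ge\langle\theta,D_r^G(0)\rangle-\Lambda|\theta|^2
=\frac{|D_r^G(0)|^2}{4\Lambda}\asymp r^{2\kappa-\min(\kappa,2)}.
$$

This proves the lower bounds on $\Gamma(r,0)$, and $\Gamma(r,\delta)\ge\Gamma(r,0)$. The opposite value of $\theta$ gives a loss of at least the same amount. When $\kappa=1$, taking $\theta=0$ also gives $\Gamma(r,\delta)\gtrsim r\delta$, which completes that case.

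Finally, let $\kappa\ge2$ and work on an edge $e$. Its own index is at least 3 by Proposition 2. For $\theta\in L_e$,

$$
D_r^e(\theta)=-r^2a_e(2\pi)^{-1/2}e^{-|\theta|^2/2}\,\theta+R_r^e(\theta),
$$

where $R_r^e$ and its Lipschitz constant are $O(r^3)$. Taking $|\theta|=1$ gives a loss of order $r^2$.

Now take $\|\theta\|=\min(\delta,1)/2$. For small $r$, we have $|D_r^e(\theta)-D_r^e(-\theta)|\gtrsim r^2|\theta|$. After changing the sign of $\theta$ if necessary,

$$
\Gamma(r,\delta)\ge(\delta-\|\theta\|)\,\Omega(D_r^e(\theta))\gtrsim r^2\delta\min(\delta,1).\qquad∎
$$

In Theorem 1, the favorable mean may depend on the radius. For a fixed mean, which is the setting of [1], there is a dichotomy.

**Corollary 1.** *Without shift, there is a mean at which WDRO strictly beats ERM for all small radii if and only if $\kappa\le2$. If $\kappa\ge3$, then for every mean whose cost is not constant on $\mathscr X$, WDRO is strictly worse at all sufficiently small radii.*

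*Proof.* If $\kappa\ge3$, Lemma 2 gives $\langle\theta,D_r(\theta)\rangle=-r^2Q(\theta)+O(r^3)$. Moreover, $Q(\theta)>0$ unless $\theta\perp L_{\mathscr X}$, in which case the gain is zero.

If $\kappa\le2$, choose $G$ with $b=\lim_{r\to0}r^{-\kappa}D_r^G(0)\ne0$. For a small fixed $t>0$, the Lipschitz bound gives $\langle tb,D_r^G(tb)\rangle\gtrsim r^\kappa$ for small $r$. By Lemma 2 with $k=\kappa$, the same holds on $\mathscr X$ at $tb+su$, where $u\in\operatorname{relint}K_G$ and $s$ is large and fixed. ∎

### 3.2 When no radius helps

Suppose now that the ground norm is Euclidean in the normalized coordinates. In the original ones, it is the Mahalanobis norm of $\Sigma$, up to a scale that can be absorbed in $\varrho$.

Let $o_F$ be the point of the affine hull of $F$ nearest to the origin, so that $x=o_F+x_F$ on $F$. Call $F$ *centered* if

$$
\int_Fg(|x|)\,x_F\,dx=0\quad\text{for every continuous }g.
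$$

Equivalently, whenever a ball around the origin meets $F$ in positive volume, the intersection has centroid $o_F$. The identity extends to every measurable $g$ for which the integral converges absolutely. This is the balance law that Magnanini and Sakaguchi [10] used to characterize stationary critical points of the heat flow.

**Theorem 2.**

*(i) If every face is centered, then for every mean the expected cost of WDRO without shift is nondecreasing in the radius. In particular, WDRO never beats ERM. Neither does ERM with any fixed rotation-invariant convex penalty.*

*(ii) Suppose that $0\notin\operatorname{aff}\mathscr X$ and that some face is not centered. Let $m$ be the least dimension of such a face. Then $m\le\kappa<\infty$, so at every small radius WDRO strictly beats ERM for some mean. If some $m$-dimensional face $G$ has $\int_Gx_G|x|^{-m}dx\ne0$, then $\kappa=m$.*

*Proof.* Since $x_F$ is orthogonal to $o_F$ and to $K_F$,

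$$
w_F(\theta-sx)=e^{s\langle\theta,x_F\rangle}\,e^{-s^2|x_F|^2/2}\,w_F(\theta-so_F).\tag{9}
$$

Fix $t$ in (2) and take $s=t\eta(x)\ge0$. The last two factors of (9) and the factor $\eta(x)^m$ are nonnegative functions of $|x|$. Call their product $g(|x|)$. Since $ze^{sz}\ge z$ for every real $z$, a centered face satisfies

$$
\int_F\langle\theta,x_F\rangle e^{s\langle\theta,x_F\rangle}g(|x|)\,dx
\ \ge\ \int_F\langle\theta,x_F\rangle g(|x|)\,dx=0.
$$

By (2), the gain $\langle\theta,D_r(\theta)\rangle$ is nonincreasing in $r$. This proves (i).

For (ii), we have $\eta(x)=1/|x|$. At $\theta=0$, equation (9) shows that centered faces contribute nothing to (2). This holds within every face of $\mathscr X$, so $\kappa\ge m$. For a face $G$ of dimension $m$, only its own term remains:

$$
D_r^G(0)=-(2\pi)^{-m/2}\int_0^rt^{m-1}\int_G\frac{x_G}{|x|^m}\exp\Big(-\frac{t^2|x_G|^2}{2|x|^2}\Big)dx\,dt.
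$$

The coefficient of $r^m$ gives the last assertion. If this function vanishes identically, then

$$
\int_G\frac{x_G}{|x|^m}\Big(1-\frac{|o_G|^2}{|x|^2}\Big)^jdx=0\qquad\text{for all }j\ge0.
$$

Since $o_G\ne0$, the expression in parentheses is strictly increasing in $|x|$. The Weierstrass theorem then shows that $G$ is centered. Choosing $G$ not centered proves $\kappa<\infty$, and Theorem 1 applies. ∎

**Remark 1 (Smoothed WDRO).** For a linear loss, the smoothed model of [13] is ERM with the penalty

$$
\inf_{0\le\lambda\le\lambda_{\max}}\Big\{\lambda\varrho+\varepsilon\log\mathbb E_{\zeta\sim\mathcal N(0,\sigma^2I)}\,e^{(\langle\zeta,x\rangle-\lambda|\zeta|^2)/\varepsilon}\Big\}.
$$

This penalty is rotation invariant, and it is convex as a partial minimum of a jointly convex function. For isotropic data, Theorem 2(i) therefore covers every choice of $(\varrho,\varepsilon,\sigma,\lambda_{\max})$.

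## 4 Illustrations

Unless stated otherwise, the noise is isotropic and the ground norm is Euclidean. We use two tests.

*Triangles.* Up to scale, the only linear relation among the three normals of a triangle is $\sum_e|e|\nu_{e,F}=0$. So, for any norm, $b_F=0$ exactly when the three ratios $a_e/|e|$ agree. In the Euclidean case, for a chord of a sphere of radius $\rho$ around the origin,

$$
\frac{a_e}{|e|}=\frac12\int_{-1/2}^{1/2}\frac{|e|^2s^2}{\rho^2-|e|^2(1/4-s^2)}\,ds,
$$

which is strictly increasing in $|e|$. Hence equal vertex norms and one non-equilateral triangular face give $\kappa=2$.

*Symmetry.* A face is centered if it is preserved by a group of orthogonal maps that fixes no nonzero vector of $L_F$. Indeed, such a group fixes the vector $\int_Fg(|x|)x_F\,dx$.

### 4.1 Routing and assignment

In Example 1, the norm of a path is the square root of its number of arcs. By Proposition 2, $\kappa=1$ exactly when two paths have different numbers of arcs. This holds for every covariance.

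The vertices of the Birkhoff polytope have equal norms. In order 3, setting the entries $(1,3)$ and $(3,2)$ to zero leaves a triangle with squared side lengths $4,4,6$. This face persists in higher orders, so $\kappa=2$ in every order at least 3.

### 4.2 Spanning trees

A connected graph is a *cactus* if each of its blocks is an edge or a cycle.

**Proposition 3.** *Let $\mathscr X$ be the spanning-tree polytope of a simple connected graph with a cycle. Suppose that the edge costs are independent, with variances $\tau_i^2$.*

*(i) For any ground $p$-norm with $1<p<\infty$, we have $\kappa\ge3$ if the variances are constant on each block, and $\kappa=2$ otherwise.*

*(ii) For equal variances and $p=2$, we have $\kappa=\infty$ if the graph is a cactus, and $\kappa=3$ otherwise.*

*Proof.* We use the following standard facts [5]. Every face of a matroid base polytope is a matroid base polytope. It is the product of the polytopes of the connected components, and a component with $j$ elements contributes dimension $j-1$. Thus each edge exchanges two elements. Each two-dimensional face is either a product of two edges or a triangle involving three elements of one block.

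(i) All trees have the same dual norm. By permutation invariance, $\Omega$ has the same profile along all edges of $\mathscr X$ when they are parametrized by $[0,1]$. After normalization, an edge exchanging $i$ and $j$ has $|e|^2=\tau_i^2+\tau_j^2$. Hence $a_e/|e|$ is a fixed multiple of $(\tau_i^2+\tau_j^2)^{-1}$.

In a product of two edges, opposite sides cancel in $b_F$. A triangle has $b_F=0$ exactly when its three variances agree. This proves $\kappa\ge3$ when the variances are constant on each block.

If $i$ and $j$ share a block and $\tau_i\ne\tau_j$, take a cycle through them and a third edge $l$ on it. Extend this cycle to a connected spanning subgraph with no other cycle. Removing $i$, $j$ or $l$ gives three trees. They form a face with $b_F\ne0$, so $\kappa=2$.

(ii) For a cactus, every face is a product of regular simplices on disjoint sets of coordinates. The symmetry test shows that it is centered. Equations (2) and (9) then give $\kappa=\infty$. For any graph, the same test covers all faces of dimension at most two.

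A non-cactus contains two vertices joined by three internally disjoint paths. As the graph is simple, one of these paths has at least two edges. Deletions and contractions therefore produce a triangle with one doubled edge. The corresponding face $G$ has four free coordinates, which range over

$$
\{x\in[0,1]^4:\ x_1+x_2+x_3+x_4=2,\ \ x_1+x_2\le1\}.
$$

On these coordinates, $o_G=(\tfrac12,\tfrac12,\tfrac12,\tfrac12)$. Hence $(x_G)_1+(x_G)_2<0$ almost everywhere on $G$, and $\int_Gx_G|x|^{-3}dx\ne0$. Theorem 2(ii) gives $\kappa=3$. ∎

By Theorem 1, in case (ii) the gain remains $O(\varrho^2)$ even under the most favorable shift of size $\varrho_0=\varrho$.

**Remark 2 (Robustness as discarded data).** In case (ii), $a_e=\alpha|e|$ for a single constant $\alpha$, so $\mathfrak m=\alpha\Delta h_0$. Lemma 1 and the heat equation give

$$
\mathbb E\,x_r(\theta+Z)=\mathbb E\,x_0\big(\theta+\sqrt{1+2\alpha r^2}\,Z\big)+O(r^3).
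$$

To second order, the mean robust decision is that of ERM with only $N/(1+2\alpha r^2)$ samples.

**Remark 3 (Quadratic costs).** For $\operatorname{conv}\{xx^\top:x\text{ a spanning tree}\}$, we have $\kappa=2$ as soon as two trees differ by more than one exchange.

First, any three trees span a face, by an argument familiar for correlation polytopes. Their affine plane contains at most four $0/1$ points, no three collinear. On $0/1$ points, the squared distance to this plane is affine in $xx^\top$, so the trees in the plane lift to a face. This face is a simplex, because a product of two affine functions can vanish at all of these points but one.

Next, if trees have $k$ edges, all lifted vertices have norm $k$, and their squared distances are $2(k^2-\langle x,x'\rangle^2)$. A tree, one of its neighbors and a tree at least two exchanges away thus give a non-equilateral triangle.

**Remark 4 (Every index occurs).** For $k\ge2$, take $\operatorname{conv}\{\pm u_1,\dots,\pm u_{k-1},u_k\}\times\{1\}$, where $(u_i)$ is the standard basis of $\mathbb R^k$. Its proper faces are regular simplices and a cross-polytope, all centered by symmetry. Its $k$th coordinate is positive almost everywhere. Theorem 2(ii) gives $\kappa=k$.

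## 5 Conclusion

For linear losses and Gaussian data, one integer determines how much a small Wasserstein radius can gain over ERM on a polytope. Unequal vertex norms allow a gain of order $\sqrt\varrho$, and an unbalanced two-dimensional face allows one of order $\varrho$. In all other cases, and without shift, the largest gain is negligible compared with the largest loss.

The constants in Theorem 1 depend on the polytope, and the radius is chosen independently of the training sample. Growing dimension and adaptive radii remain open. So do losses that are nonlinear in the relaxed decision, such as the congestion and fractional quadratic objectives in the experiments of [13].

## A Supporting lemmas

**Lemma 4 (Gaussian weights of normal cones).** *For every face $F$ and edge $e$:*

*(a)* $\ e^{-(\operatorname{dist}(\theta,K_F)+1)^2/2}\lesssim w_F(\theta)\le e^{-|\theta_F|^2/2}$;

*(b)* $\ \Delta w_e+\langle\theta,\nabla w_e\rangle+w_e=0$;

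*(c)* $\ \nabla w_e(\theta)=-w_e(\theta)\theta_e+\sum_{F\supset e,\ \dim F=2}w_F(\theta)\nu_{e,F}$.

*Proof.* (a) For the upper bound, integrate over all of $L_F^\perp$. For the lower bound, let $u_0$ be the point of $K_F$ nearest to $\theta$, and integrate over $u_0+(K_F\cap B(0,1))\subset K_F$.

(b) Since $K_e$ is a cone of dimension $n-1$, convolving its Lebesgue measure with $\mathcal N(0,tI)$ gives $t^{-1/2}w_e(\theta/\sqrt t)$. This function solves $\partial_t=\frac12\Delta$. Evaluate at $t=1$.

(c) Differentiate under the integral. The component along $L_e$ is $-w_e\theta_e$. The component in $L_e^\perp$ is minus the integral over $K_e$ of the tangential gradient of $u\mapsto\phi(u-\theta)$. The facets of $K_e$ are the cones $K_F$ with $F\supset e$ and $\dim F=2$, and their inner unit normals are $\nu_{e,F}$. The divergence theorem gives the sum. ∎

**Lemma 5.** *Let $I$ be a nonempty set of vertices and $G$ the smallest face containing it. Then*

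$$
\operatorname{dist}(y,K_G)\lesssim\max_{v\in I}\big(h_0(y)-\langle y,v\rangle\big)\lesssim\max_{v\in I}\operatorname{dist}(y,K_v).
$$

*Proof.* Hoffman's theorem [8] states that, for each matrix $A$, there is $C$ such that $\operatorname{dist}(y,\{u:Au\le0\})\le C\max_i(Ay)_i^+$ for all $y$. The cone $K_G$ is defined by $\langle u,v'-v\rangle\le0$ for all $v\in I$ and all vertices $v'$. This gives the first inequality. The second holds because $h_0-\langle\cdot,v\rangle$ is Lipschitz and vanishes on $K_v$. ∎
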